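# A sharp threshold for the collapse of fully Bayesian inversions with non-negativity constraints

Claude

*Autonomous unpublished manuscript*

## Summary

Fully Bayesian inversions often combine Gaussian smoothing with a non-negativity constraint and let the data choose the strength of smoothing. Without the constraint, Sato et al. (2022) found that Akaike's Bayesian information criterion (ABIC) and the posterior mean behave well under grid refinement. We determine when this survives the constraint. We treat priors of precision $(\omega^2-\Delta)^s$ on a cube of dimension $D\ge2$, with zero boundary values in $q$ coordinate directions and free boundaries in the others. The data are finitely many fixed linear observations that detect some positive average of the field. The hyperparameters are bounded, and the noise level is bounded away from zero.

We prove that the inversion collapses under refinement if and only if
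$$s\le D/2+\min(q,D-1).$$
In this range the ABIC estimate approaches a multiple of one template whose shape does not depend on the data, and its posterior uncertainty vanishes. The fully Bayesian posterior with a power-law hyperprior concentrates on multiples of the same template. Any other hyperprior does so too, unless the data misfit diverges. Above the threshold the posterior stays non-degenerate.

Laplacian smoothing on a square with zero edge values lies exactly on the threshold, and collapses at a logarithmic rate. With two opposite edges pinned and two free, the template is a parabola. With all edges free there is no collapse.

## 1 Introduction

Many fields recovered by inversion cannot be negative. Fault slip in a prescribed direction is the familiar example. The usual Bayesian treatment restricts a Gaussian smoothing prior to non-negative fields (e.g. Nocquet 2018). The closed form of ABIC (Akaike 1980; Yabuki & Matsu'ura 1992) is then lost, which was a main motive for the fully Bayesian approach of Fukuda & Johnson (2008).

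Sato et al. (2022) asked how the joint posterior of the model parameters and hyperparameters should be reduced to an estimate. For unconstrained linear problems they showed that its mode oversmooths on fine grids, whereas ABIC and the posterior mean converged in their experiments. They traced the difference to entropy: the mode ignores the volume of the many unresolved directions, and integration counts it. They left open what happens when the integration cannot be done analytically. We show that, under a non-negativity constraint, the same volume can destroy the estimates obtained by integration.

Two lines of work are closest to ours. The first concerns discretisation invariance. Lassas & Siltanen (2004) proved that total variation priors lose their edge-preserving character under refinement, and Lassas et al. (2009) constructed invariant priors. For truncated Gaussian priors, Zhou et al. (2020) showed that the marginals can carry very little mass near zero.

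The second concerns entropic repulsion, the rise of a random surface that is conditioned to stay above a wall. It is known for the lattice free field (Bolthausen et al. 1995, 2001; Deuschel 1996) and for the membrane model in four or more dimensions (Sakagawa 2003; Kurt 2009). Those surfaces have unbounded fluctuations. A two-dimensional surface with Laplacian smoothing is continuous, and Buchholz et al. (2019) showed for clamped edges that a wall kept away from the edge causes no repulsion.

We first introduce one number, the force that the constraint exerts on the prior, and find exactly when it diverges. A pinned boundary raises the threshold by at least one full derivative, so continuous priors are affected. We then show that estimating the hyperparameters turns this divergence into a collapse of the posterior onto a single ray. Finally, we work out the case of Laplacian smoothing in the plane.

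## 2 Framework

### 2.1 Fully Bayesian inversion with a non-negativity constraint

Fix $D\ge2$, $0\le q\le D$, $s\ge0$ and $\omega\ge0$, with $\omega>0$ if $q=0$. Let $h=1/n$. The grid $\Lambda\subset[0,1]^D$ has coordinates $h,2h,\dots,1-h$ in the first $q$ directions, called *pinned*. It has coordinates $h/2,3h/2,\dots,1-h/2$ in the other directions, called *free*. The discrete Laplacian $\Delta_h$ uses zero ghost values in pinned directions and reflected ghost values in free ones. Put
$$A=\omega^2-\Delta_h,\qquad G=A^s .$$
The orders $s=0,1,2$ give damping, gradient smoothing and Laplacian smoothing. For grid functions we write
$$(a,a')=h^D\sum_{x\in\Lambda}a(x)a'(x),\qquad \|a\|^2=(a,Ga),\qquad \|g\|_*^2=(g,G^{-1}g).$$
Let $u>0$ be the lowest eigenvector of $A$, with $(u,u)=1$ and eigenvalue $\lambda_*$.

The prior and the observation equation are
$$P(a\mid\rho)\propto e^{-\|a\|^2/2\rho^2}\,\mathbf 1\{a\ge0\},\qquad d=Ha+e,\quad e\sim\mathcal N(0,\sigma^2I_N). \tag{1}$$
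Here $(Ha)_i=(H_i,a)$. The number $N$ and the data vector $d$ are fixed as $n\to\infty$. We assume:

- **(H1)** $\|H_i\|_*$ and $(|H_i|,1)$ are bounded in $n$.
- **(H2)** A fixed linear combination $H_+$ of the $H_i$ satisfies $H_+\ge0$ and $(H_+,u)\ge c>0$.

Continuous kernels with a non-negative, non-zero combination satisfy both conditions. So do point observations in the interior when $s>D/2$.

The hyperparameters range over $0<\sigma_-\le\sigma\le\sigma_+$ and $0<\rho\le\rho_+$. Positive constants $c,C$ do not depend on $n$. They may depend on all the fixed quantities, including $d$.

### 2.2 Reductions and the prior mean

Let $a_*(\sigma,\rho)$ be the mean of $P(a\mid\sigma,\rho,d)$. We study the reductions that integrate over $a$.

ABIC maximises $P(d\mid\sigma,\rho)$, with $\rho=0$ allowed, and returns $\hat a_{\rm ABIC}=a_*(\hat\sigma,\hat\rho)$. The fully Bayesian inversion assigns a hyperprior and returns the posterior mean $\hat a_{\rm EAP}$. A *power-law hyperprior* is proportional to $\varpi(d\sigma)\,\rho^{\nu-1}d\rho$, where $\varpi$ is a probability measure and $\nu>0$. The uniform hyperprior on $\rho^2$ has $\nu=2$.

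Let $X\sim\mathcal N(0,G^{-1})$ be the unconstrained field and $K(x,y)$ its covariance. Let $Y$ be $X$ conditioned on $X\ge0$. The prior in eq. (1) is the law of $\rho Y$. Define
$$b=\mathbb EY,\qquad f=Gb,\qquad \Omega=(f,u)=\lambda_*^s\,(b,u). \tag{2}$$
We call $f$ the force density and $\Omega$ the force. Both are independent of $H$ and $d$. We also put
$$\beta=|Hb|,\qquad v=Hb/\beta,\qquad t=\rho\beta .$$
The prior mean is then $\rho b=t\,b/\beta$, with amplitude $t$ and template $b/\beta$. We denote the density of $\mathcal N(0,\sigma^2I_N)$ by $\phi_\sigma$.

### 2.3 Main results

Put $s_c=D/2+\min(q,D-1)$.

**Theorem 1 (threshold).** *As $n\to\infty$, the force $\Omega$ tends to infinity if $s\le s_c$ and stays bounded if $s>s_c$.*

**Theorem 2 (collapse).** *Assume $s\le s_c$, (H1) and (H2). Then $\beta\ge c\Omega$. The following hold as $n\to\infty$, uniformly over $g$ with $\|g\|_*\le1$.*

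*(a) The amplitude selected by ABIC satisfies $\hat t-\max(v\cdot d,0)\to0$, and*
$$\|\hat a_{\rm ABIC}-\hat t\,b/\beta\|\le C\Omega^{-2}.$$
*At the selected hyperparameters, the posterior standard deviation of $(g,a)$ is at most $C/\Omega$, and the posterior mode has norm at most $C\Omega^{-2}$.*

*(b) Under a power-law hyperprior, the posterior of $(\sigma,t)$ is within $o(1)$ in total variation of the law proportional to $\phi_\sigma(d-tv)\,t^{\nu-1}dt\,\varpi(d\sigma)$ on $t>0$. Moreover,*
$$\|\hat a_{\rm EAP}-\mathbb E[t\mid d]\,b/\beta\|\le C\Omega^{-2},\qquad \mathbb E[(g,a-t\,b/\beta)^2\mid d]\le C\Omega^{-2}.$$

*(c) Let $R,\varepsilon>0$. Uniformly over all hyperpriors on the stated range, including those depending on $n$ and $d$,*
$$P\big(|d-Ha|\le R\ \text{ and }\ |(g,a-t\,b/\beta)|>\varepsilon\ \big|\ d\big)\to0 .$$

Thus the inversion degenerates into a regression of the data on the single vector $Hb$.

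**Theorem 3 (no collapse).** *Assume $s>s_c$ and (H1), and take any hyperprior on the stated range. The posterior of $(\sigma,\rho)$ has density between $c$ and $C$ relative to the hyperprior, and $\mathbb E[(a,a)\mid d]\le C$.*

*Let $\mathcal G$ be a finite-dimensional space of smooth functions compactly supported in the open cube. For large $n$ and all $g\in\mathcal G$ with $\int g^2=1$, the density of $(g,a)$ given $(\sigma,\rho,d)$ is at most $C_{\mathcal G}/\rho$.*

In particular, under a fixed hyperprior the posterior cannot concentrate on a subspace of any fixed finite dimension $k$. To see this, take $\dim\mathcal G=k+1$ and choose $g\in\mathcal G$ that annihilates the subspace.

**Theorem 4 (Laplacian smoothing in the plane).** *Let $D=s=2$ and $\omega=0$.*

*(a) If $q=1$, put $\chi(x)=x_1(1-x_1)$. Then*
$$\frac{b}{\ln n}-\frac{\chi}{\sqrt\pi}\to0$$
*in the norm $\|\cdot\|$ and uniformly. Under (H1) and (H2), for every data vector,*
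$$\hat a_{\rm ABIC}-\frac{\max(H\chi\cdot d,\,0)}{|H\chi|^2}\,\chi\to0\quad\text{uniformly}.$$

*(b) If $q=2$, then $c\ln n\le\Omega\le C\ln n$. Also $\Delta_h^2(b/\Omega)\to0$ in $L^1$ on compact subsets of the open square.*

## 3 The force exerted by the constraint

### 3.1 Standard facts

Let $W$ have a density equal to that of a centred Gaussian vector $W_0$ times a log-concave function. Measure lengths in the norm given by the precision of $W_0$, and gradients in the dual norm. We use two known results.

- **(F1)** For convex $\varphi$, $\mathbb E\varphi(W-\mathbb EW)\le\mathbb E\varphi(W_0)$ (Hargé 2004). In particular, $\operatorname{Cov}W\le\operatorname{Cov}W_0$.
- **(F2)** Let a law $Q$ have relative entropy $\mathrm{KL}$ with respect to the law of $W$. Every 1-Lipschitz $F$ satisfies $|\mathbb E_QF-\mathbb EF(W)|\le\sqrt{2\,\mathrm{KL}}$. If $Q$ has relative density $e^\varphi$ with $\varphi$ smooth, then $\mathrm{KL}\le\frac12\mathbb E_Q\|\nabla\varphi\|_*^2$ (Bakry et al. 2014).

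We also use Dudley's bound, the Sudakov–Fernique comparison and Gaussian concentration (Adler & Taylor 2007).

The orthonormal eigenvectors of $A$ are products $e_k(x)=\prod_ie_{k_i}(x_i)$. The factors are $\sqrt2\sin\pi k_ix_i$ in pinned directions, and $1$ or $\sqrt2\cos\pi k_ix_i$ in free directions, with $k_i<n$. The eigenvalues are $\lambda_k=\omega^2+\sum_i4n^2\sin^2(\pi k_i/2n)$. With $|k|=\max(1,k_1,\dots,k_D)$,
$$\lambda_k\asymp|k|^2,\qquad |e_k|\le C|k|^qu,\qquad \lambda_k-\lambda_*\ge c|k|^2\ \text{ if }e_k\ne u. \tag{3}$$
The second bound follows from $|\sin k\theta|\le k|\sin\theta|$. We have $K(x,y)=\sum_k\lambda_k^{-s}e_k(x)e_k(y)$.

### 3.2 Inequalities for the force

Write $Z(w)=P(X+w\ge0)$ for a grid function $w$.

**Lemma 1.** *(i) $f\ge0$, and $Z(w)\le Z(0)e^{(f,w)}$.*

*(ii) If $(g,w)\ne0$, the density of $(g,Y)$ is at most $\big(\|w\|+2(f,|w|)\big)\big/\big(2|(g,w)|\big)$.*

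*Proof.* Integration by parts in the coordinate $a(x)$ shows that $h^Df(x)$ is the density of $Y(x)$ at zero. Hence $f\ge0$, and the derivative of $\ln Z$ at $0$ in the direction $w$ is $(f,w)$. The function $\ln Z$ is concave (Prékopa 1973), which proves (i).

For (ii), extend the density of $Y$ by zero and differentiate it in the direction $w$. The result is a measure. Its interior part has total variation $\mathbb E|(w,GY)|\le\|w\|+(f,|w|)$, by (F1). Its part on the faces of the orthant has total variation $(f,|w|)$.

The image of this measure under $a\mapsto(g,a)$ is $(g,w)$ times the derivative of the density of $(g,Y)$. A density on the line is at most half its total variation. ∎

For a non-empty set $S\subset\Lambda$, put
$$F_S=(f,u\mathbf 1_S),\qquad T_S=\mathbb E\max_S\frac Xu,\qquad \kappa_S=\min_{x,y\in S}\frac{K(x,y)}{u(x)u(y)}.$$

**Lemma 2.** *(i) $b(x)\ge\sqrt{2K(x,x)/\pi}$ at every node.*

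*(ii) $b\ge c\,\Omega u$.*

*(iii) If $s>0$, then $\kappa_S\ge c$ and*
$$F_S\le T_S/\kappa_S+\kappa_S^{-1/2}. \tag{4}$$

*Proof.* For $s>0$,
$$G^{-1}=\Gamma(s)^{-1}\int_0^\infty\tau^{s-1}e^{-\tau A}\,d\tau, \tag{5}$$
and $e^{-\tau A}$ has non-negative entries. By eq. (3), its kernel is at least $\frac12e^{-\tau\lambda_*}u(x)u(y)$ once $\tau$ exceeds a constant. Hence $K(x,y)\ge c\,u(x)u(y)$. Since $b(x)=(K(x,\cdot),f)$ and $f\ge0$, this gives (ii). For $s=0$, the matrix $K$ is diagonal and $b$ is constant, so (ii) again holds. In all cases $K\ge0$.

For (i), write $X=X(x)K(\cdot,x)/K(x,x)+X'$, with $X'$ independent of $X(x)$. Because $K\ge0$, the event $X\ge0$ given $X'$ is either empty or of the form $X(x)\ge\tau$ with $\tau\ge0$. The conditional mean of $X(x)$ is smallest when $\tau=0$, and it then equals $\sqrt{2K(x,x)/\pi}$.

For eq. (4), note that $b/u\ge\kappa_SF_S$ on $S$. So (F1) gives
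$$\mathbb E\min_S(Y/u)\ge\kappa_SF_S-T_S .$$
On the other hand, Lemma 1(i) gives
$$P\big(\min_S(Y/u)\ge\tau\big)=Z(-\tau u\mathbf 1_S)/Z(0)\le e^{-\tau F_S}.$$
Therefore $\kappa_SF_S-T_S\le1/F_S$, which implies eq. (4). ∎

### 3.3 Divergence of the force

We prove the first half of Theorem 1 here and the second half in Appendix A. Let $\Sigma(\theta)$ be the sum of $J^\theta$ over dyadic $J\le n$. It is of order $n^\theta$, $\ln n$ or $1$ according as $\theta$ is positive, zero or negative.

Fix $0\le j\le\min(q,D-1)$. Let $u_\perp$ be the product of the last $D-j$ factors of $u$. We test the prior mean against
$$\psi_j=h^{-j}\,\mathbf 1\{x_1=\dots=x_j=h\}\,u_\perp .$$
For $j\ge1$, expand $\psi_j$ in eigenvectors. In a pinned direction, $|e_k(h)|\le Ckh$ and $|e_k|\le ke_1$. This gives
$$|G^{-1}\psi_j|\le Ch^j\sum_{k\in[1,n)^j}|k|^{2j-2s}\,u\le Ch^j\,\Sigma(3j-2s)\,u .$$
Since $(\psi_j,b)=(G^{-1}\psi_j,f)$ and $f\ge0$,
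$$(\psi_j,b)\le Ch^j\,\Sigma(3j-2s)\,\Omega\qquad(j\ge1). \tag{6}$$
For $j=0$, we simply have $(\psi_0,b)=\lambda_*^{-s}\Omega$.

Now consider a node with $x_1=\dots=x_j=h$ and all other coordinates in $[1/4,3/4]$. Let $J$ be dyadic with $4\le J\le n/4$. In the first $j$ directions, $e_k(h)^2\ge8k^2h^2$ for $k\le2J$. In each other direction,
$$\sum_{J<k\le2J}e_k(x_i)^2\ge J-1/\sin\pi x_i\ge J/2 .$$
Summing over the cubes $k\in(J,2J]^D$ yields $K(x,x)\ge ch^{2j}\Sigma(D+2j-2s)$. Lemma 2(i) and eq. (6) now give
$$\Omega\ge c\,\Sigma(D-2s)^{1/2},\qquad \Omega\ge c\,\frac{\Sigma(D+2j-2s)^{1/2}}{\Sigma(3j-2s)}\quad(j\ge1). \tag{7}$$

Suppose $s\le s_c$, and take the least $j\ge0$ with $s\le D/2+j$. Then $j\le\min(q,D-1)$. If $j=0$, the first bound diverges. If $j\ge1$ and $2s>3j$, the numerator of the second bound diverges and its denominator is bounded.

In the remaining case, $j\ge1$ and $2s\le3j$, the second bound is at least $c\,n^{D/2+s-2j}/\ln n$. Minimality of $j$ gives $s>D/2+j-1$, so the exponent exceeds $D-j-1\ge0$. Thus $\Omega\to\infty$ in every case. ∎

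## 4 The posterior on the two sides of the threshold

### 4.1 Proof of Theorem 2

Lemma 2(ii) and (H2) give $C\beta\ge(H_+,b)\ge c\Omega$. Hence $\beta\to\infty$.

**The marginal likelihood.** Write $p(\sigma,t)=P(d\mid\sigma,\rho=t/\beta)$, so that
$$p(\sigma,t)=\mathbb E\,\phi_\sigma\big(d-tv-(t/\beta)H(Y-b)\big).$$
By (F1) and (H1), $P(|H(Y-b)|>z)\le Ce^{-cz^2}$. It follows that
$$|p(\sigma,t)-\phi_\sigma(d-tv)|\le Ct/\beta,\qquad p(\sigma,t)\le C\big(e^{-ct^2}+e^{-c\beta^2}\big). \tag{8}$$
The first bound uses the Lipschitz continuity of $\phi_\sigma$. The second follows by separating the event $|H(Y-b)|\le\beta/2$, on which the argument of $\phi_\sigma$ has length at least $t/2-|d|$. Together they show that $p(\sigma,t)-\phi_\sigma(d-tv)\to0$ uniformly in $\sigma$ and $t\ge0$.

**The conditional posterior.** Fix $(\sigma,\rho)$, and write $\mathbb E_*$ for expectation under $P(a\mid\sigma,\rho,d)$. This law is a Gaussian of precision $G/\rho^2+H^{\rm T}H/\sigma^2$ restricted to the orthant. By (F1),
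$$\operatorname{Var}_*(g,a)\le\rho^2\|g\|_*^2,\qquad \operatorname{Cov}_*(Ha)\le\sigma^2I_N. \tag{9}$$
Its log density relative to the prior has a gradient of $\|\cdot\|_*$-norm at most $C|d-Ha|$. Applying both parts of (F2) to the prior, whose Gaussian factor has precision $G/\rho^2$, gives
$$\|a_*-\rho b\|\le C\rho^2\big(\mathbb E_*|d-Ha|^2\big)^{1/2}. \tag{10}$$
The likelihood is a decreasing function of the misfit. Hence $\mathbb E_*|d-Ha|^2$ is at most its prior value, which is at most $C(1+t^2)$. Therefore
$$\|a_*-t\,b/\beta\|\le Ct^2(1+t)/\beta^2. \tag{11}$$

**Part (a).** Let $t_0=\max(v\cdot d,0)$. For $t\ge0$, we have $|d-tv|^2\ge|d-t_0v|^2+(t-t_0)^2$. Also $\phi_\sigma(d-t_0v)\ge c$. Compare the maximiser $(\hat\sigma,\hat t)$ with $(\hat\sigma,t_0)$, which is admissible for large $n$. The uniform convergence of $p$ then forces $\hat t-t_0\to0$.

In particular $\hat\rho\le C/\beta$. Eqs (9) and (11) give the claims on the mean and the standard deviation.

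The mode $a$ is optimal along its own ray. So $\|a\|^2/\rho^2=(d-Ha)\cdot Ha/\sigma^2\le C\|a\|$, and $\|a\|\le C\hat\rho^2$.

**Part (b).** The posterior of $(\sigma,t)$ is proportional to $p(\sigma,t)\,t^{\nu-1}\mathbf 1\{t\le\rho_+\beta\}\,dt\,\varpi(d\sigma)$. Use the first bound of eq. (8) for $t\le t_1$ and the second for $t>t_1$. Letting $n\to\infty$ and then $t_1\to\infty$ gives, uniformly in $\sigma$,
$$\int_0^\infty(1+t^6)\,t^{\nu-1}\,\big|p(\sigma,t)\mathbf 1\{t\le\rho_+\beta\}-\phi_\sigma(d-tv)\big|\,dt\to0 .$$
The integral of $t^{\nu-1}\phi_\sigma(d-tv)$ lies between positive constants, uniformly in $\sigma$ and in the unit vector $v$. This proves the approximation in total variation and shows that $\mathbb E[t^6\mid d]\le C$. Averaging eqs (9) and (11) over the posterior gives the two remaining bounds.

**Part (c).** Fix $R'>R$. Suppose first that $|d-Ha_*|\le R'$. By eqs (9) and (10), $\|a_*-\rho b\|\le C_{R'}\rho^2$. Applying $H$ and using $\rho\le\rho_+$ gives $\rho\beta\le C_{R'}$. By Chebyshev's inequality, the event in (c) then has conditional probability at most $C_{R'}/(\varepsilon\beta)^2$.

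If instead $|d-Ha_*|>R'$, eq. (9) bounds its conditional probability by $N\sigma_+^2/(R'-R)^2$. Both bounds are uniform in $(\sigma,\rho)$. Let $n\to\infty$ and then $R'\to\infty$. ∎

The proofs of (a) and (b) allow $\rho_+$ to grow with $n$, provided $\ln\rho_+=o(\beta^2)$. In the setting of Theorem 4 this permits any polynomial growth. Those conclusions therefore also hold when $G$ is normalised in grid units.

### 4.2 Proof of Theorem 3

Since $s>s_c$ and $D\ge2$, we have $2s>D+q$. By eq. (3), $K(x,y)\le Cu(y)$. Hence $\max b\le C\Omega\le C$, by Theorem 1. Together with (F1) and (H1), this bounds $\mathbb E(Y,Y)$ and $\mathbb E|HY|^2$.

The likelihood is bounded above, and Jensen's inequality bounds $P(d\mid\sigma,\rho)$ below by a positive constant. This proves the claim on the hyperparameters. It also shows that each conditional posterior has density at most $C$ relative to its prior, which gives the moment bound.

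Finally, apply Lemma 1(ii) with $w=g$. For normalised $g\in\mathcal G$ and large $n$, we have $(g,g)\ge1/2$ and $|g|\le Cu$. Also $\|g\|^2\le C(g,A^jg)\le C$ for a fixed integer $j\ge s$. So $(g,Y)$ has density at most $C(1+\Omega)\le C$. The conditional posterior density of $(g,a)$ is therefore at most $C/\rho$. ∎

## 5 Application to Laplacian smoothing in the plane

Let $D=s=2$, $\omega=0$, $q\in\{1,2\}$ and $\ell=\ln n$. The unconstrained field is continuous, but its slope across a pinned edge is logarithmically correlated. It is this slope that the constraint repels. We follow the general plan of Bolthausen et al. (1995, 2001): a shift of the field gives one bound, and its minima over many blocks give the other.

For a grid function $a$, define the edge slope
$$\xi(y)=a(h,y)/h=\sum_k\xi_ke_k(y),$$
which we regard as a trigonometric polynomial on $[0,1]$. Appendix B proves the following.

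**Lemma 3.** *(i) $\sum_{k\ge1}k\,\xi_k^2\le C\|a\|^2$.*

*(ii) Fix $\delta>0$. For $a=X$ and any block $I$ of $J$ consecutive nodes in $[\delta,1-\delta]$,*
$$\mathbb E\max_I\xi\ge(\pi^{-1/2}-o(1))\ln J\qquad(J\to\infty),$$
*uniformly in $n$ and $I$.*

*(iii) $-\ln Z(0)\le(2/\pi+o(1))\ell^2$ if $q=1$, and $-\ln Z(0)\le C\ell^3$ if $q=2$.*

### 5.1 The mean slope at a pinned edge

Fix small $\varepsilon,\delta>0$. Split the nodes in $[\delta,1-\delta]$ into $m\asymp n^\varepsilon$ blocks of $\lfloor n^{1-\varepsilon}\rfloor$ consecutive nodes, discarding the remainder. Define
$$F(a)=\frac1m\sum_I\Big(\operatorname{mean}_I\xi-\min_I\xi\Big).$$
By Lemma 3(ii) and the symmetry of $X$, $\mathbb EF(X)\ge(1-\varepsilon-o(1))\,\ell/\sqrt\pi$.

We claim that $F$ has a small Lipschitz constant. It is subadditive and is bounded by the average of the oscillations $\operatorname{osc}_I\xi$. Let $\varphi$ be the part of $\xi$ with frequencies in $[J,2J)$. Then
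$$(\operatorname{osc}_I\varphi)^2\le2\operatorname{osc}_I(\varphi|\varphi|)\le4\int_I|\varphi\varphi'|,$$
where the integral is over the interval spanned by $I$. By Lemma 3(i),
$$\int_0^1|\varphi\varphi'|\le2\pi J\int_0^1\varphi^2\le C\|a\|^2 .$$
The Cauchy–Schwarz inequality bounds the average oscillation of $\varphi$ by $Cm^{-1/2}\|a\|$. Summing over dyadic $J$ shows that $F$ is $C\ell m^{-1/2}$-Lipschitz.

The relative entropy of $Y$ with respect to $X$ is $-\ln Z(0)\le C\ell^3$. So (F2) gives $\mathbb EF(Y)=\mathbb EF(X)+o(1)$. Since $Y\ge0$, the value $F(Y)$ is at most the average slope of $Y$ over the blocks. Letting $\varepsilon\to0$, we obtain
$$h\sum_{y\in[\delta,1-\delta]}\frac{b(h,y)}h\ge(1-2\delta-o(1))\frac{\ell}{\sqrt\pi}. \tag{12}$$
By symmetry, the same bound holds at the opposite edge.

### 5.2 Proof of Theorem 4

Let $q=1$. Summation by parts, eq. (12) with $\delta\to0$, and $b\ge0$ give
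$$(Ab,1)=h\sum_y\frac{b(h,y)+b(1-h,y)}h\ge(2-o(1))\frac\ell{\sqrt\pi}.$$
By (F2) and Lemma 3(iii),
$$(Ab,Ab)=\|b\|^2\le-2\ln Z(0)\le(4/\pi+o(1))\ell^2 .$$
Since $A\chi=2$ exactly and $(1,1)\le1$,
$$\Big\|\frac b\ell-\frac\chi{\sqrt\pi}\Big\|^2=\frac{\|b\|^2}{\ell^2}-\frac{4(Ab,1)}{\sqrt\pi\,\ell}+\frac4\pi(1,1)\le o(1).$$
Convergence in $\|\cdot\|$ implies uniform convergence, because $K(x,x)\le C$.

By (H2) and $\chi\ge cu$, we have $|H\chi|\ge c$. Hence $\|b/\beta-\chi/|H\chi|\,\|\to0$, and Theorem 2(a) completes the proof of (a).

Let $q=2$. Eq. (6) with $j=1$ reads $(\psi_1,b)\le Ch\Omega$, and eq. (12) gives $(\psi_1,b)\ge ch\ell$. Thus $\Omega\ge c\ell$. Section A3 shows that $\Omega\le C\ell$, and that $F_S\le C$ for the nodes $S$ in a fixed compact subset of the open square. Since $\Delta_h^2b=f\ge0$ on $S$, this proves (b). ∎

## 6 Discussion and conclusions

The constraint pushes the prior mean up by a factor $\Omega$ relative to the fluctuations of any observed quantity. To keep the predicted data finite, the inversion must lower $\rho$ to order $1/\Omega$ or below. This also removes the fluctuations from which a solution could be built, and only the amplitude of the prior mean remains adjustable. The collapse is a property of the exact posterior, so better sampling cannot cure it.

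Table 1 lists the consequences for common priors.

**Table 1.** Outcome under grid refinement. The entries in parentheses are lower bounds on $\Omega$, up to constants, from eq. (7) and Theorem 4.

| Prior | $D$ | All boundaries free | A pinned direction |
|---|---|---|---|
| Damping | 2, 3 | collapse ($n^{D/2}$) | collapse ($n^{D/2}$) |
| Gradient | 2 | collapse ($\sqrt{\ln n}$) | collapse ($\sqrt{\ln n}$) |
| Gradient | 3 | collapse ($n^{1/2}$) | collapse ($n^{1/2}$) |
| Laplacian | 2 | no collapse | collapse ($\ln n$) |
| Laplacian | 3 | no collapse | collapse ($n^{1/2}$) |

These results complement those of Sato et al. (2022), which concern the unconstrained problem. With the constraint, integrating over the model parameters is no longer enough to give a non-degenerate limit. The prior must also lie above the threshold. For Laplacian smoothing in two or three dimensions, freeing the boundaries achieves this. Log-normal priors (Benavente et al. 2019) and projected densities (Everink et al. 2022) impose the sign without conditioning, and are not subject to our theorems.

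The theorems are limits at fixed data, with constants that depend on the data. In the planar case the force grows only logarithmically. We therefore do not claim that a given inversion with precise data on a moderate grid has already collapsed. What fails is convergence to a non-degenerate answer.

We have not treated one-dimensional fields, non-Gaussian smoothing or directions pinned at only one end. For $s=2$, our pinned edge is simply supported. The clamped edge, for which Buchholz et al. (2019) conjectured that there is no repulsion, is a different boundary condition and is not covered here.

## Appendix A: Upper bounds on the force

Put $\eta=X/u=\sum_k\zeta_k\lambda_k^{-s/2}e_k/u$, with independent standard normal $\zeta_k$. In a pinned direction, the factor of $e_k/u$ is $U_k(x)=\sin\pi kx/\sin\pi x$. This is a sum of $k$ exponentials of frequency below $\pi k$. Using this and the quotient rule, we obtain for $0<x\le1/2$
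$$|U_k(x)|\le C\min(k,1/x),\qquad |U_k'(x)|\le Ck\min(k,1/x). \tag{A1}$$
The same bounds hold by reflection near $x=1$.

### A1 The case $s>D/2+q$

We have $|e_k/u|\le C|k|^q$ and $|\nabla(e_k/u)|\le C|k|^{q+1}$. For $0<\varepsilon<\min(1,s-D/2-q)$, it follows that
$$\mathbb E(\eta(x)-\eta(y))^2\le C\sum_k|k|^{2q-2s}(|k||x-y|)^{2\varepsilon}\le C|x-y|^{2\varepsilon}.$$
Dudley's bound gives $T_\Lambda\le C$, and eq. (4) gives $\Omega=F_\Lambda\le C$. This proves the second half of Theorem 1, except when $q=D$ and $3D/2-1<s\le3D/2$.

### A2 Corners

Let $q=D$ and $\theta=3D/2-s$, with $0\le\theta\le1$. By symmetry it suffices to bound the force in $(0,1/2]^D$. Cover this cube by the boxes
$$S_{l,i}=\{x\in(0,r]^D:\ x_i>r/2\},\qquad r=2^{-l}\ge h,\quad l\ge1,\quad 1\le i\le D .$$

**Lower bound on $\kappa$.** For $x,y\le r$, the one-dimensional heat kernel divided by $e_1(x)e_1(y)$ equals
$$\sum_ke^{-4\tau n^2\sin^2(\pi k/2n)}\,U_k(x)U_k(y).$$
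For $k\le1/(2r)$, both factors $U_k$ are at least $2k/\pi$. Let $C_0r^2\le\tau\le1$, with $C_0\ge4$. The terms with $k\le\tau^{-1/2}$ then contribute at least $c\tau^{-3/2}$. The terms with $k>1/(2r)$ contribute at most
$$\sum_{k>1/(2r)}k^2e^{-4\tau k^2}\le Ce^{-C_0/2}\tau^{-3/2}$$
in absolute value, and all other terms are non-negative. For a large constant $C_0$, the sum is thus at least $c\tau^{-3/2}$.

Take the product over the $D$ directions and insert it in eq. (5). Using also $\kappa_S\ge c$ for small $l$, we find for every $S\subset(0,r]^D$
$$\kappa_S\ge c\,r^{-2\theta}\quad(\theta>0),\qquad \kappa_S\ge c\,l\quad(\theta=0). \tag{A2}$$

**Upper bound on $T$.** On $S_{l,i}$, eq. (A1) bounds $|e_k/u|$ by $B_k=C|k|^{D-1}\min(|k|,1/r)$ and its gradient by $C|k|B_k$. Summing over dyadic frequencies $J\le n$ gives
$$\operatorname{Var}\eta(x)\le C\sum_JJ^{2\theta-2}\min(J,1/r)^2. \tag{A3}$$
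Let $\theta<1$ and $\varepsilon=(1-\theta)/2$. For $x,y\in S_{l,i}$, the same summation gives
$$\mathbb E(\eta(x)-\eta(y))^2\le C\sum_JJ^{2\theta-2}\min(J,1/r)^2(J|x-y|)^{2\varepsilon}\le Cr^{-2\theta}(|x-y|/r)^{2\varepsilon}.$$
Dudley's bound yields $T_{S_{l,i}}\le Cr^{-\theta}$.

**Summation.** If $0<\theta<1$, eqs (4) and (A2) give $F_{S_{l,i}}\le C2^{-l\theta}$, which is summable in $l$.

If $\theta=0$, let $S$ be the union of the boxes with $L\le l<2L$. On $S$, eq. (A3) gives $\operatorname{Var}\eta\le CL$. Gaussian concentration for the maxima over the $DL$ boxes gives $T_S\le C\sqrt{L\ln(2L)}$. Also $\kappa_S\ge cL$. Hence $F_S\le C\sqrt{\ln(2L)/L}$, which is summable over $L=1,2,4,\dots$. This completes the proof of Theorem 1. ∎

### A3 The case $D=s=q=2$

Here $\theta=1$, and eq. (A3) gives $\operatorname{Var}\eta\le C\ell r^{-2}$ on $S_{l,i}$. There are fewer than $n^2$ nodes, so $T_{S_{l,i}}\le C\ell/r$. Eqs (4) and (A2) give $F_{S_{l,i}}\le C\ell\,2^{-l}$. Hence $\Omega\le C\ell$.

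On a compact subsquare of the open square, $|e_k/u|\le C$ and $|\nabla(e_k/u)|\le C|k|$. The argument of Section A1, with exponent $\varepsilon=1/2$, then gives $T_S\le C$ and $F_S\le C$. ∎

## Appendix B: Proof of Lemma 3

We use the elementary estimate
$$\sum_{k\le J}\frac{\cos\pi kz}{k}=\ln\min\Big(J,\frac1{\operatorname{dist}(z,2\mathbb Z)}\Big)+O(1). \tag{B1}$$

**Part (i).** For $a=X$, the coefficients $\xi_k$ are independent. Let $c_k^2$ be their variances, and let $\mu_k=4n^2\sin^2(\pi k/2n)$. Then $c_k^2=h\sum_xP_k(x)^2$, where $P_k$ solves the one-dimensional equation $(\mu_k-\Delta_h)P_k=0$ with $P_k(0)=1$ and $P_k(1)=0$. For $k\ge1$,
$$P_k(x)=\frac{\sinh z_k(1-x)}{\sinh z_k},\qquad \sinh(z_kh/2)=\sin(\pi kh/2).$$
We have $z_k\asymp k$, $z_k=\pi k(1+O(k^2h^2))$ and $P_k(x)=e^{-z_kx}+O(e^{-z_k})$. Summing the geometric series gives
$$c_k^2=\frac1{2\pi k}+O(h+e^{-ck}). \tag{B2}$$
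The constant mode, present when $q=1$, has $c_0^2\le1$. Bessel's inequality gives $\sum_k\xi_k^2/c_k^2\le\|a\|^2$ for every $a$, and (i) follows.

**Part (ii).** The errors in eq. (B2) have a bounded sum over $k<n$. So for distinct nodes $y,y'\in[\delta,1-\delta]$, eq. (B1) gives
$$\mathbb E(\xi(y)-\xi(y'))^2=\pi^{-1}\ln(|y-y'|/h)+O_\delta(1).$$
Fix an even integer $B\ge4$. Select the nodes of $I$ whose offsets from its first node have $j=\lfloor\log_BJ\rfloor$ digits in base $B$, all even. If the highest differing digit of two offsets is in position $i\ge0$, the nodes are at least $B^ih$ apart. Their increment therefore has variance at least $(i/\pi)\ln B-C$.

Compare this with a branching random walk having $B/2$ offspring and Gaussian steps of variance $(\ln B)/2\pi$. Its corresponding increment has variance $(i+1)(\ln B)/\pi$. Adding independent noise of variance $C_B$ to each selected $\xi(y)$ makes the increments of $\xi$ the larger ones. It raises the expected maximum by only $O_B(\sqrt{\ln J})$.

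The maximum of the walk after $j$ generations is $(1+o(1))\,j\sqrt{\ln B\,\ln(B/2)/\pi}$ (Biggins 1976). By Gaussian concentration, the same holds for its mean. The Sudakov–Fernique comparison, followed by $B\to\infty$, proves (ii).

**Part (iii).** Suppose that $P(|X|\le w\text{ at all nodes})\ge1/2$. The set $\{|a|\le w\}$ is symmetric, and its translate by $w$ lies in the orthant. A change of variables and Jensen's inequality give
$$-\ln Z(0)\le\tfrac12\|w\|^2+\ln2. \tag{B3}$$

Let $r_1,r_2$ be the distances of $x_1,x_2$ from $\{0,1\}$. The coefficient of $e_k(x_2)$ in $X(x_1,\cdot)$ has variance at most $r_1^2c_k^2$, because $|\sin j\theta|\le j|\sin\theta|$. By eq. (3), its variance is also at most $Ck^{-3}$. Using the first bound for $k\le1/r_1$ and the second for larger $k$, we get
$$K(x,x)\le r_1^2\Big(C+\sum_{1\le k\le1/r_1}\frac{e_k(x_2)^2}{2\pi k}\Big). \tag{B4}$$

Let $q=1$. By eq. (B1), the sum in eq. (B4) is at most
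$$\frac1{2\pi}\Big[\ln\frac1{r_1}+\ln\min\Big(\frac1{r_1},\frac1{r_2}\Big)\Big]+C .$$
Since $r_1^2\le(1+Cr_1)\chi^2$ and $r_1\ln(1/r_1)$ is bounded,
$$K(x,x)\le\chi(x)^2V/2\pi,\qquad V=\ln(1/r_1)+\ln(1/r_2)+C .$$
Take $w=(1+\varepsilon)\ell\chi/\sqrt\pi$. We have $\ell^2/V\ge2\ell-V$, and $\ell^2/V\ge\ell/3$ for large $n$. As $(1+\varepsilon)^2\ge(1+\varepsilon)+\varepsilon$,
$$P(|X(x)|>w(x))\le2e^{-(1+\varepsilon)^2\ell^2/V}\le Cn^{-\varepsilon/3}(nr_1\cdot nr_2)^{-1-\varepsilon}.$$
The sum of these probabilities over the nodes tends to zero. Since $\|w\|^2\le4(1+\varepsilon)^2\ell^2/\pi$, eq. (B3) with $\varepsilon\to0$ proves the claim.

Let $q=2$. Eq. (B4) and symmetry give $K(x,x)\le C\ell\min(r_1,r_2)^2$. Put
$$w_0=\frac{\sin\pi x_1\,\sin\pi x_2}{\sin\pi x_1+\sin\pi x_2}\ge c\min(r_1,r_2).$$
By a union bound, $w=C_1\ell w_0$ satisfies the hypothesis of eq. (B3) when $C_1$ is large.

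The function $w_0$ vanishes on the boundary, and its second derivatives are at most $C/\max(r_1,r_2)$. Along the stencil of any node, $\max(r_1,r_2)$ falls by at most a factor of two. Hence
$$\|w_0\|^2=(Aw_0,Aw_0)\le Ch^2\sum_x\max(r_1,r_2)^{-2}\le C\ell ,$$
and $\|w\|^2\le C\ell^3$. ∎
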